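# The Redundancy of a Random Partition in Pattern Coding

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partition θ of an integer c defines a memoryless source with probabilities θ_i/c. Garivier bounded the maximin pattern redundancy from below with the uniform prior on the partitions whose summands are at most λ√c. We ask how much redundancy this prior really carries. For fixed λ and messages of length n with √c ln⁴c ≪ n ≪ c^{3/2}, we obtain an explicit asymptotic equivalent. When the summands are unrestricted, it is (ζ(3/2)/2π)(3/2c)^{1/4}(n ln(c^{3/2}/n))^{1/2} nats. We also find the sharp threshold at which the pattern determines the partition. With c of order n^{2/3}, the unrestricted prior shows that the maximin redundancy eventually exceeds 1.6 n^{1/3} bits.

**Keywords:** universal coding; pattern; Bayes redundancy; random partition

## 1. Introduction

### 1.1. Universal Coding

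Suppose that a message has distribution P_θ, with θ unknown, and is encoded with a coding distribution q. The expected excess code length is the *redundancy* R(q,θ) = D(P_θ‖q). If the parameter is a random variable W, the smallest average redundancy is the mutual information between W and the message, and it is attained by the mixture of the P_θ. Its supremum over all priors is the *maximin redundancy*. Information is measured in nats unless otherwise stated.

For regular parametric families, each parameter costs ½ ln n on messages of length n, and this holds for almost every source [1,2]. For memoryless sources on an unknown infinite alphabet, the maximin redundancy is infinite.

### 1.2. Patterns and Partitions

One may then code only the *pattern* of the message [3,4], in which the symbols are renumbered in order of first appearance. For instance, "mississippi" has pattern 12332332442. The symbol counts, here 4, 4, 2, 1, form a partition of n. For memoryless sources, this partition is a sufficient statistic of the pattern. We write Ψⁿ for the pattern of length n, and R⁻_Ψ(n) for the maximin pattern redundancy of all memoryless sources.

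Partitions also serve as parameters. Fix λ ∈ (0,∞], and let Θ_c be the set of partitions of c whose summands are at most λ√c. To θ ∈ Θ_c corresponds the memoryless source with probabilities θ_i/c. Define β > 0, μ and f by

$$\mu(x)=\frac1{e^{\beta x}-1},\qquad \int_0^\lambda x\,\mu(x)\,dx=1,\qquad f(\lambda)=\beta-\int_0^\lambda\ln(1-e^{-\beta x})\,dx .$$

For λ = ∞, we have β = π/√6 and f = π√(2/3). The formulas of Hardy–Ramanujan and Szekeres [5,6] give

$$|\Theta_c|\asymp c^{-1}e^{f(\lambda)\sqrt c}.\tag{1}$$

### 1.3. The Pattern of a Random Partition

Let W be uniform on Θ_c, and put I(n,c) = I(W;Ψⁿ). Garivier [7] introduced this prior for finite λ. He took n of order c^{3/2} ln c, so that rescaling and rounding the counts recovers W. Then I(n,c) is close to ln|Θ_c|, which gives a lower bound on R⁻_Ψ(n).

That argument uses the prior only where the pattern reveals everything. We ask how much the pattern reveals before this point, and where exactly this point lies.

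## 2. Theorems

Shamir [8] proved lower bounds of order n^{1/3−ε}, both for R⁻_Ψ(n) and for most sources in a simplex. Garivier [7] obtained 1.84(n/log n)^{1/3}. Acharya, Das and Orlitsky [9] raised this to 0.3 n^{1/3}, the best explicit bound that we know of. Upper bounds of order n^{1/3} up to logarithmic factors are given in [9,10,11]. These results do not evaluate I(n,c). Our answer involves the function

$$J(\mu)=\frac1{4\pi}\int_{-\infty}^{\infty}\ln\frac{1+\mu e^{-\omega^2}}{1-e^{-\omega^2}}\,d\omega,\qquad J(0)=\frac{\zeta(3/2)}{4\sqrt\pi}.$$

**Theorem 1** *Let c → ∞ with n/(√c ln⁴c) → ∞ and n/c^{3/2} → 0. Then*

$$I(n,c)\sim\frac{\sqrt n}{c^{1/4}}\int_0^\lambda J(\mu(x))\,\frac{dx}{\sqrt x}\qquad\text{if }\lambda<\infty,$$

$$I(n,c)\sim\frac{\zeta(3/2)}{2\pi}\Big(\frac3{2c}\Big)^{1/4}\sqrt{n\ln\frac{c^{3/2}}n}\qquad\text{if }\lambda=\infty .$$

*Moreover, fix ε, K > 0. For c large, any coding distribution q on patterns has R(q,θ) ≥ (1−ε)I(n,c) for all but a fraction c^{−K} of the θ ∈ Θ_c. For the uniform mixture q, R(q,W)/I(n,c) → 1 in probability.*

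The cost is thus proportional to a length rather than to a number of parameters. Place each symbol at twice the square root of its expected count. Where the symbols are dense, a unit of length costs J(μ), where μ is the mean multiplicity of the corresponding summands. The density itself disappears from the formula.

**Theorem 2** *If c → ∞ and n/c^{3/2} → s ∈ (0,∞], then*

$$f(\lambda)-\frac{10}{3s}\le\liminf\frac{I(n,c)}{\sqrt c}\le\limsup\frac{I(n,c)}{\sqrt c}\le f(\lambda).$$

*Consequently, for all n large enough, R⁻_Ψ(n) ≥ 1.11 n^{1/3} nats, which is more than 1.6 n^{1/3} bits.*

**Theorem 3** *Fix ε ∈ (0,1), let c → ∞, and set*

$$n_*=4\lambda\,c^{3/2}\ln c\quad(\lambda<\infty),\qquad n_*=\frac{\sqrt6}{2\pi}\,c^{3/2}\ln^2c\quad(\lambda=\infty).$$

*If n ≥ (1+ε)n_\*, multiplying the counts by c/n and rounding recovers W with probability tending to 1. If n ≤ (1−ε)n_\*, every estimator based on Ψⁿ recovers W with probability tending to 0.*

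The estimator of [7] therefore reaches the optimal threshold. For finite s, Theorem 2 gives only bounds, and we do not determine the maximin redundancy itself.

Several tools come from earlier work. Poisson sampling and cells on a square-root scale are used in [9,10]. The geometric model for partitions is Fristedt's [12], and the passage from priors to most sources follows Merhav and Feder [13]. The second-moment formula (11) is due to Bai and Hsing [14]; see Jiao, Wu and Xu [15] for its general form and the associated Gaussian limits. Lemma 2 is a limit theorem of Szegő type [16]. Related channels with indistinguishable particles are studied in [17,18]. The positive half of Theorem 3 refines the union bound of [7].

## 3. Proofs

The idea behind Theorem 1 is to cut the square-root axis into blocks of fixed length L. In each block, the fluctuations of the summands and of their counts become Gaussian. This bounds the information from below and from above by two determinants, which agree to first order as L → ∞.

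Below, C and η denote positive constants that may change from line to line; C_L and η_L may also depend on L. Inequalities are meant for c large. We put

$$t=n/c,\qquad s=n/c^{3/2},\qquad M=\sqrt n/c^{1/4}=\sqrt{sc}.$$

We use the lower semicontinuity of divergence, and hence of mutual information, under weak convergence [19]. We also use two maximum-entropy bounds. An integer variable of variance v has entropy at most ½ ln(2πe(v+1/12)). A nonnegative integer variable has entropy at most that of the geometric law with the same mean.

### 3.1. Poisson Sampling and Independent Multiplicities

In the *Poisson model*, each summand k independently produces a count with law Poi(tk), and Y is the multiset of positive counts. For a partition of c, this amounts to a message of random length Poi(n).

The information in a pattern increases with its length and is at most C√c. So, for n ≥ √c and any prior on Θ_c, Poisson tail bounds show that

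$$I(W;Y)\big|_{n-n^{2/3}}-o(1)\le I(W;\Psi^n)\le I(W;Y)\big|_{n+n^{2/3}}+o(1).\tag{2}$$

Suppose the possible sizes of summands are split into two ranges, with inputs W₁, W₂ and outputs Y₁, Y₂. The two channels are independent, so for any prior

$$I(W;Y)\le I(W_1;Y_1)+I(W_2;Y_2).\tag{3}$$

Let m_k be the number of summands equal to k. Let π be the law under which the m_k, k ≤ λ√c, are independent and geometric with means μ_k = μ(k/√c). Then π(θ) = e^{−β|θ|/√c}/𝒵, and conditioning on |θ| = c gives the uniform law on Θ_c. Note that Σμ_k = O(√c ln c). For an interval T, let π_T be the law under π of the summands with k/√c ∈ T.

**Lemma 1** *We have π(|θ| = c) ≥ ηc^{−3/4}. Let x₁ = min(1,λ/2), and let T be (0,x₁] or (x₁,λ]. Under the uniform law on Θ_c, the summands in T have a law at most Cπ_T. In particular, E m_k ≤ Cμ_k under the uniform law.*

*Proof.* The function F(x) = −ln(1−e^{−βx}) is convex, so

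$$\ln\mathcal Z=\sum_kF(k/\sqrt c)\le\sqrt c\int_{1/(2\sqrt c)}^{\lambda}F+C\le\sqrt c\int_0^\lambda F-\tfrac14\ln c+C .$$

Together with (1), this gives the first claim.

The complement of T contains ℓ ≍ √c consecutive sizes k with μ_k ≥ η. For these, |E_π e^{iωkm_k}| ≤ exp(−η sin²(ωk/2)). For |ω| ≤ π,

$$\sum_k\sin^2\frac{\omega k}2\ge\frac12\Big(\ell-\Big|\frac{\sin(\ell\omega/2)}{\sin(\omega/2)}\Big|\Big)\ge\eta\min(\ell,\ell^3\omega^2).$$

By Fourier inversion, the total of the summands outside T has no atom larger than Cℓ^{−3/2} ≤ Cc^{−3/4}. Bayes' formula concludes. ∎

Until the end of Section 3.5, we assume the hypotheses of Theorem 1, that is, s → 0 and M/ln²c → ∞. Put

$$x_*=\frac{\ln(1/s)}{2\beta},\qquad\Lambda_T=M\int_{T\cap(0,x_*]}J(\mu(x))\frac{dx}{\sqrt x}.$$

Since J(μ) ≤ C(1+μ)^{2/5}, the range x ≤ ε contributes at most CMε^{1/10} to Λ_T.

**Proposition** *Fix a nondegenerate interval T ⊂ (0,λ] and K > 0. In the Poisson model:*

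*(a) I(W;Y) ≥ (1−o(1))Λ_T under any sequence of priors π′ ≤ c^Kπ_T;*

*(b) I(W;Y) ≤ (1+o(1))Λ_T under the prior π_T.*

*Proof of Theorem 1.* Write Λ = Λ_{(0,λ]}. For finite λ, this is eventually the announced expression. For λ = ∞, we have Λ ∼ 2J(0)M√x_\*, which is again the announced expression. The change of n in (2) multiplies Λ by 1+o(1), so we may work in the Poisson model.

By Lemma 1, part (a) applies to the uniform law on any subset of Θ_c of relative size at least c^{−K}. In particular, I(n,c) ≥ (1−o(1))Λ.

For the upper bound, take either interval T of Lemma 1, and let π′ ≤ Cπ_T be the corresponding marginal of the uniform law. With α = 1/(2C), write π_T = απ′ + (1−α)π″, where π″ ≤ 2π_T. Mutual information is concave in the prior. Applying (b) to π_T and (a) to π″ gives

$$\alpha I_{\pi'}\le I_{\pi_T}-(1-\alpha)I_{\pi''}\le(\alpha+o(1))\Lambda_T .$$

By (3), I(n,c) ≤ (1+o(1))Λ.

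Now suppose that R(q,θ) < (1−ε)I(n,c) on a subset of relative size at least c^{−K}. The uniform prior on this subset has information below (1−ε)I(n,c), which contradicts (a) for large c. For the uniform mixture, R(q,W) is moreover nonnegative with mean I(n,c). The convergence in probability follows. ∎

### 3.2. Two Determinants

Let L ≥ 2 be an integer and φ the standard normal density. Let A_{L,μ} be the compression to L²[0,L] of the Fourier multiplier

$$a_\mu(\omega)=\frac{(1+\mu)e^{-\omega^2}}{1+\mu e^{-\omega^2}} .$$

Let B_L be the symmetric Markov operator on L²[0,L] with kernel

$$B_L(h,h')=\int\frac{\varphi(z-h)\varphi(z-h')}{w(z)}\,dz,\qquad w(z)=\int_0^L\varphi(z-h)\,dh .$$

Its eigenvalues 1 = b₀ ≥ b₁ ≥ … are the squared canonical correlations of the pair (h, h+Z), where h is uniform on [0,L] and Z is an independent standard normal variable. Set

$$J_L^-(\mu)=-\tfrac12\ln\det(1-A_{L,\mu}),\qquad J_L^+(\mu)=\tfrac12\sum_{i\ge0}\ln(1+\mu b_i)-\tfrac12\sum_{i\ge1}\ln(1-b_i).$$

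**Lemma 2** *Given δ > 0 and a bounded range of μ, for all large L we have J_L^−(μ) ≥ L(J(μ)−δ) and J_L^+(μ) ≤ L(J(μ)+δ) on this range.*

*Proof.* Both J_L^± are nondecreasing in μ, and J is continuous. So it suffices to treat a fixed μ.

The convolution kernel of a_μ decays rapidly. Writing the trace as an r-fold integral, dominated convergence gives

$$L^{-1}\operatorname{Tr}A_{L,\mu}^r\to\frac1{2\pi}\int a_\mu^r\,d\omega\qquad(r\ge1).\tag{4}$$

Since J(μ) = −(4π)^{−1}∫ln(1−a_μ), expanding the logarithm and applying Fatou's lemma proves the first bound.

As w ≤ 1, the operator B_L − A_{L,0} is nonnegative. Its trace is at most ∫(1−w(z)) max_{0≤h≤L} φ(z−h) dz ≤ C. Hence (4) with μ = 0 also holds for B_L, and Tr B_L ≤ CL. Approximating ln(1+μb)/b uniformly on [0,1] by polynomials, we get

$$L^{-1}\sum_{i\ge0}\ln(1+\mu b_i)\to\frac1{2\pi}\int\ln(1+\mu e^{-\omega^2})\,d\omega .$$

It remains to control the eigenvalues near 1. If ξ has mean zero on an interval of length ℓ ≥ 1, chaining through cells of length between ½ and 1 gives, on that interval,

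$$\int\xi^2\le C\ell^2\iint_{|h-h'|\le2}(\xi(h)-\xi(h'))^2\,dh\,dh' .$$

Also, B_L(h,h′) ≥ η when |h−h′| ≤ 2. Cut [0,L] into i ≤ L equal intervals. On the subspace of codimension i where all i means vanish, ⟨ξ,(1−B_L)ξ⟩ ≥ η(i/L)²‖ξ‖². Hence b_i ≤ 1−η(i/L)² for 1 ≤ i ≤ L, and

$$\sum_{i\ge1}b_i^r\le\sum_{i=1}^Le^{-\eta ri^2/L^2}+(1-\eta)^{r-1}\operatorname{Tr}B_L\le\frac{CL}{\sqrt r}.$$

We may therefore pass to the limit term by term in Σ_r (Tr B_L^r − 1)/(rL). The limit is −(2π)^{−1}∫ln(1−e^{−ω²})dω, as required. ∎

### 3.3. Blocks

A summand k = x√c has *position* y = 2√(tk) = 2M√x. Per unit of position there are σ = √(x/s) possible sizes, and under π there are ρ = σμ(x) summands on average. Put

$$x_0=\max\big(s^{3/4},\,M^{-2}\ln c\big),\qquad x_+=x_*+\sqrt{x_*}.$$

Then x₀ → 0 and x₊ = O(ln c). On [x₀,x₊], both y and σ tend to infinity uniformly. We have

$$\Big|\frac{d\ln\sigma}{dy}\Big|=\frac1y,\qquad\Big|\frac{d\ln\mu}{dy}\Big|\le\frac{\beta\sqrt x}M+\frac2y .$$

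So σ and μ vary by factors 1+o(1) over bounded distances in y. For fixed ε > 0, they do so on [ε,x_\*] even over distances O(ln c). On that range, ρ ≥ √x e^{β(x_\*−x)} tends to infinity uniformly.

A subinterval of [x₀,x₊] whose length in y tends to infinity can be cut into *blocks* of equal length L+o(1), at least L. For block j, we write W_j for its summands, N_j for their number, and Y_j for their multiset of counts, zeros included. We write σ_j, ρ_j and μ^{(j)} for the parameters at its left end, and drop the index when there is only one block.

Near a position u, we describe a summand by its offset h = y−u, and a count X by z = (X−u²/4)/(u/2). The law p_h = Poi((u+h)²/4) satisfies

$$\ln\frac{p_h}{p_0}=z\,u\ln\Big(1+\frac hu\Big)+\frac{u^2}2\ln\Big(1+\frac hu\Big)-\frac{uh}2-\frac{h^2}4 .\tag{5}$$

As u → ∞, the coefficients of this affine function of z converge to those of hz − h²/2. The convergence is uniform for bounded h, and holds for the h-derivatives too. Under p₀, the variable z converges to a standard normal variable, with all exponential moments. Hence z converges to N(h,1) under p_h, and the sums over counts used below converge to the corresponding Gaussian integrals.

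Let p₋ and p₊ be the pointwise minimum and maximum of p_h over a block, and set ‖p‖₋² = Σ_X p(X)²/p₋(X). Formula (5) also gives

$$\sum p_-\ge\eta_L,\qquad\sum\frac{p_+^3}{p_-^2}\le C_L,\qquad\|p_h-p_{h'}\|_-\le C_L|h-h'| .\tag{6}$$

Finally, |2√X−u| ≤ 2|z|. Chernoff's bound then yields, for |h| ≥ 2b,

$$p_h(|z|\le b)\le2e^{-(|h|-2b)^2/4}.\tag{7}$$

We shall need a central limit theorem under π, along blocks where ρ → ∞ and μ has a finite limit, still denoted μ. Let F(h,z) be bounded and piecewise continuous. Let S(F) be the sum of F over a set of summands, centred and divided by √ρ. The set is either

- the block, in which case we put E = [0,L]; or
- all summands with |h| ≤ ln c, in which case we put E = ℝ and require x ≥ ε and F = ξ(h)+g(z), with ξ and g compactly supported.

The sizes k contribute independent terms, of variances μ_k𝔼F² + μ_k²(𝔼F)². Their third absolute moments sum to O(ρ), by (7) in the second case. By Lyapunov's theorem, the S(F) converge jointly to centred Gaussian variables with

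$$\operatorname{Var}S(F)=\int_E\Big[\mathbb E\,F(h,h+Z)^2+\mu\big(\mathbb E\,F(h,h+Z)\big)^2\Big]dh.\tag{8}$$

### 3.4. The Lower Bound

We prove part (a) of the Proposition. Fix small ε and δ, choose L by Lemma 2 for the range μ ≤ μ(ε), and cut T ∩ (ε,x_\*] into blocks. Since π_T is a product law,

$$I(W;Y)\ge H\big((W_j)_j\big)-\sum_jH(W_j|Y)\ge\sum_jI(W_j;Y)-D(\pi'\|\pi_T).\tag{9}$$

The last term is at most K ln c.

Call the range |h| ≤ ln c the *neighbourhood* of a block. Discard the O(ln c) blocks whose neighbourhood leaves T ∩ (ε,x_\*]. Let D_j be the divergence of π′ from π_T on the neighbourhood of block j. The neighbourhoods split into O(ln c) families of disjoint sets, and divergence from a product law is superadditive. So ΣD_j = O(ln²c) = o(M). After discarding o(M) more blocks, D_j → 0 uniformly.

Take a sequence of remaining blocks along which μ^{(j)} → μ. By Pinsker's inequality, the limit (8) with E = ℝ also holds under π′. Let U(ξ) be the statistic associated with a function ξ(h) supported in [0,L), and V(g) the one associated with a continuous, compactly supported g(z).

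The variable U(ξ) is a function of W_j. By (7), a summand outside the neighbourhood produces a count in the support of g with π′-probability at most c^{K+1}e^{−η ln²c} → 0. So V(g) equals a function of Y with probability tending to 1. In the limit,

$$\operatorname{Var}U(\xi)=(1+\mu)\|\xi\|_2^2,\qquad\operatorname{Var}V(g)=\|g\|_2^2+\mu\|\varphi*g\|_2^2,$$

$$\operatorname{Cov}(U(\xi),V(g))=(1+\mu)\langle\xi,\varphi*g\rangle .$$

By Fourier transformation, the projection of U(ξ) on the closed span of the V(g) has variance (1+μ)⟨ξ,A_{L,μ}ξ⟩. Take orthonormal eigenfunctions ξ_i of A_{L,μ}. The pairs formed by U(ξ_i) and its projection are independent, and their squared correlations are the eigenvalues. Keep finitely many pairs and approximate the projections by variables V(g). Data processing and lower semicontinuity give

$$\liminf I(W_j;Y)\ge J_L^-(\mu).$$

By Lemma 2 and compactness, I(W_j;Y) ≥ L(J(μ^{(j)})−2δ) for all remaining blocks, once c is large. Since dy = M dx/√x and J ≥ J(0) > 0, inequality (9) becomes

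$$I(W;Y)\ge(1-C\delta-o(1))\Lambda_T-CM\varepsilon^{1/10}.$$

As Λ_T ≥ ηM, letting δ and ε tend to 0 proves (a). ∎

### 3.5. The Upper Bound

We now work under π_T. Revealing the block of each count would reveal the numbers N_j, at a cost of about ½ ln ρ per block, which is too much. We therefore treat these numbers separately. For a range cut into blocks, with N = (N_j), independence of the blocks gives

$$I(W;Y)\le I(N;Y)+\sum_jI(W_j;Y_j|N_j).\tag{10}$$

Represent the geometric variables as m_k ∼ Poi(G_k), where the G_k are independent and exponential with means μ_k. Given G, the pairs (size, count) form a Poisson process.

**Lemma 3** *For a range of consecutive blocks in [x₀,x₊], we have I(N;Y) ≤ C ln c + C Σ_j ln(L(2+μ^{(j)})), with C independent of L.*

*Proof.* Since Var N_j ≤ 2Lρ_j(1+μ^{(j)}),

$$H(N_j)\le\tfrac12\ln(1+\rho_j)+\tfrac12\ln\big(L(1+\mu^{(j)})\big)+C .$$

Use local coordinates at the boundary between blocks j and j+1. Call a summand *j-marked* if −1 ≤ h < 1 and |z| ≤ 1, and let Q_j be the number of j-marked summands in block j. Let ℱ be generated by G, by the sizes and counts of all unmarked summands, and by the multiset of counts of the j-marked summands for each j.

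Then Y is ℱ-measurable. Given ℱ, the marked summands choose their sides independently, so the Q_j are independent. Also, N₁+…+N_j − Q_j is ℱ-measurable. Hence

$$H(N|Y)\ge H(N|\mathcal F)\ge\sum_jH(Q_j|\mathcal F).$$

Suppose that ρ_j ≥ 1. By Chebyshev's inequality, with probability at least 1 − C/σ_j − C/ρ_j, the sums of the G_k over the two adjacent unit intervals both lie in [ρ_j/2, 2ρ_j], and at least ηρ_j summands are j-marked. On this ℱ-measurable event, (5) shows that each marked summand chooses either side with probability at least η. Then Q_j is a sum of independent Bernoulli variables with variance at least ηρ_j, and its atoms are at most C/√ρ_j. Since ρ_j = σ_jμ^{(j)},

$$H(Q_j|\mathcal F)\ge\tfrac12\ln(1+\rho_j)-C\ln(2+\mu^{(j)}).$$

This is trivially true when ρ_j < 1. Subtract these bounds from ΣH(N_j). The last block, which has no Q_j, leaves a term O(ln c). ∎

**Lemma 4** *For every block in [x₀,x₊], we have I(W_j;Y_j|N_j) ≤ C_L(1+μ^{(j)})^{2/5}. If ρ_j → ∞ and μ^{(j)} → μ < ∞, then limsup I(W_j;Y_j|N_j) ≤ J_L^+(μ).*

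*Proof.* Drop the index j. Since G → W → Y is a Markov chain and N is a function of Y,

$$I(W;Y|N)\le I(W;Y|G,N)+I(G;Y).$$

We give a uniform bound and a limit for each term.

*First term: uniform bound.* Given G and N = m, the variables W and Y are the two unordered marginal samples of m independent pairs (h,X). The law Ḡ of h is proportional to G. Let 1 = b′₀ ≥ b′₁ ≥ … be the squared canonical correlations of one pair. Let Γ be the density of (W,Y) with respect to the product of its marginals, and 𝔼₀ the expectation under that product. Then

$$\mathbb E_0\Gamma^2=\sum_{i_1\le\dots\le i_m}b'_{i_1}\cdots b'_{i_m}\le\prod_{i\ge1}(1-b'_i)^{-1}.\tag{11}$$

This is the formula of [14,15]. It holds because 𝔼₀Γ² is the squared Hilbert–Schmidt norm of the m-th symmetric power of the conditional expectation operator of one pair.

By (6), the chain h → X → h′ has Doeblin constant at least η_L, so b′₁ ≤ 1−η_L. Also, Σb′_i ≤ Σp₊ ≤ C_L. Thus the information 𝔼₀Γ ln Γ is at most ln 𝔼₀Γ² ≤ C_L.

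*First term: limit.* When ρ → ∞, we have N → ∞ and Ḡ → Unif[0,L] weakly, both in probability. By the uniform bound, it suffices to consider deterministic sequences with these limits.

By (5), the kernel Σ_X p_hp_{h′}/∫p dḠ converges uniformly to L·B_L(h,h′). So Σ_i b′_i^r → Σ_i b_i^r for every r. These sums, without the index 0, are at most C_L(1−η_L)^{r−1}. Hence the product in (11) converges to Π_∞, where Π_p = ∏_{i=1}^p(1−b_i)^{−1}.

Let ξ_i(h) and g_i(z) be the canonical functions of the pair (h,h+Z). They are bounded and continuous. Let V be the vector of their centred, normalized sums, for 1 ≤ i ≤ p. Under the product law, V converges to a standard Gaussian vector. Under the joint law, it converges to p independent Gaussian pairs with correlations √b_i. The likelihood ratio Γ_p of these two limits has second moment Π_p.

Let χ = min(Γ_p,a), a bounded continuous function. Expanding the square gives

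$$\limsup\mathbb E_0\big(\Gamma-\chi(V)\big)^2\le\Pi_\infty-2\,\mathbb E\,\Gamma_p\chi+\mathbb E\chi^2=\Pi_\infty-\Pi_p+\mathbb E(\Gamma_p-\chi)^2,$$

where 𝔼 refers to the standard Gaussian law. The right side is arbitrarily small for p and then a large.

For v, v′ ≥ 0, we have |v ln v − v′ ln v′| ≤ C|v−v′|^{1/2} + C|v−v′|(1+v+v′). So the functional 𝔼 v ln v is uniformly continuous on bounded sets of L². It follows that

$$\mathbb E_0\Gamma\ln\Gamma\to\lim_{p\to\infty}\mathbb E\,\Gamma_p\ln\Gamma_p=-\tfrac12\sum_{i\ge1}\ln(1-b_i).$$

*Second term: limit.* Given G, the multiset Y is a Poisson process of intensity ν = ΣG_kp_{h_k}, where h_k is the offset of size k. Let ν̄ = 𝔼ν. Between Poisson processes, the divergence is

$$d(\nu\|\nu')=\sum_X\nu'\,\psi(\nu/\nu'),\qquad\psi(v)=v\ln v-v+1 .$$

We have ψ(v) ≤ (v−1)² and ψ(v) ≤ ½(v−1)² + ½|v−1|³. Moreover,

$$I(G;Y)=\mathbb E\,d(\nu\|\bar\nu)-D\big(P_Y\,\|\,\mathrm{Poi}(\bar\nu)\big).\tag{12}$$

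Fourth moments give 𝔼|ν−ν̄|³ ≤ C(Σμ_k²p_{h_k}²)^{3/2}. So, by (6), the cubic term contributes at most C_Lμ/√σ → 0. By (5), the quadratic term tends to ½μ Tr B_L = ½Σμb_i.

By (8), the statistics S(g_i)/√L, for 0 ≤ i ≤ p and with g₀ = 1, converge to independent variables N(0,1+μb_i). Under Poi(ν̄), they converge to independent variables N(0,1). By lower semicontinuity, the last divergence in (12) has lower limit at least ½Σ(μb_i − ln(1+μb_i)). Therefore

$$\limsup I(G;Y)\le\tfrac12\sum_{i\ge0}\ln(1+\mu b_i).$$

*Second term: uniform bound.* Formulas (6) and (12) give I(G;Y) ≤ C_Lμ, which suffices for μ ≤ 1.

For μ > 1, cut the block into r = ⌈μ^{1/3}⌉ equal pieces, and ignore those that contain no size. In piece l, let p̄_l be the average of the p_{h_k} with weights μ_k. Let Ĝ_l be the sum of the G_k in this piece, rounded up to a multiple of √ρ/r. The variance bound on entropy gives H(Ĝ_l) ≤ C_L ln(2+μ).

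Put ν′ = ΣĜ_lp̄_l and Σ_G = Σ_kG_k, so that ν′ ≥ Σ_G p₋. The difference ν−ν′ is the sum of

$$\sum_l\ \sum_{k\text{ in piece }l}(G_k-\mu_k)(p_{h_k}-\bar p_l)$$

and a rounding error of norm at most C_L√ρ. By (6) and independence, (𝔼‖ν−ν′‖₋⁴)^{1/2} ≤ C_Lρ(1+μ/r²). Comparison with a gamma variable gives 𝔼Σ_G^{−2} ≤ Cρ^{−2}. By the Cauchy–Schwarz inequality,

$$I(G;Y)\le\sum_lH(\hat G_l)+\mathbb E\,\frac{\|\nu-\nu'\|_-^2}{\Sigma_G}\le C_L\big(r\ln(2+\mu)+1+\mu/r^2\big)\le C_L\,\mu^{2/5}.\qquad∎$$

We can now prove part (b) of the Proposition. Fix small ε and δ. By (3), it suffices to add the contributions of the following ranges, each intersected with T.

- **x ≤ s^{3/4}.** The entropy of the input is at most C√c s^{3/4} ln(1/s) = o(M).
- **s^{3/4} < x ≤ x₀.** Every count has mean at most ln c. The expected number of counts equal to i is at most c, and at most ce^{−i} for i ≥ e² ln c. So the entropy of the output is O(ln²c) = o(M).
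- **x₀ < x ≤ ε.** Apply (10) and Lemmas 3 and 4 with L = 2. The contribution is at most CM∫₀^ε x^{−9/10}dx + O(ln c) ≤ CMε^{1/10} + o(M).
- **ε < x ≤ x_\*.** Choose L by Lemma 2, so large that also ln(L(2+μ(ε))) ≤ δL. By (10), Lemmas 3 and 4, and compactness, each block costs at most L(J(μ^{(j)})+Cδ). The contribution is at most (1+Cδ+o(1))Λ_T.
- **x_\* < x ≤ x₊.** This range has length O(M) in y, so blocks with L = 2 give O(M). It meets T only if T is unbounded, and then M = o(Λ_T).
- **x > x₊.** The entropy of the input is at most C√c x₊e^{−βx₊} = CMx₊e^{−β√x_\*} = o(M).

Letting δ and ε tend to 0 proves (b), and completes the proof of Theorem 1. ∎

### 3.6. Proof of Theorem 2

The upper bound follows from (1). For the lower bound, (2) allows us to use the Poisson model. Write P_k for the law Poi(tk).

Reveal the number of summands, at a cost of at most ln c, and list the summands by increasing count. Code the size of a summand with count X by the distribution k ↦ P_k(X)/Σ_{k′≥1}P_{k′}(X). Gibbs' inequality gives

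$$H(W|Y)\le\ln c+\sum_k\mathbb E[m_k]\,e_k,\qquad e_k=\mathbb E_{X\sim P_k}\ln\sum_{k'\ge1}\frac{P_{k'}(X)}{P_k(X)}.\tag{13}$$

Since ln(1+z) ≤ 0.81√z and the square root is subadditive,

$$e_k\le0.81\sum_{k'\ne k}e^{-t(\sqrt k-\sqrt{k'})^2/2}.$$

As (√k−√k′)² ≥ |k−k′|/(6k), this is at most 24k/t. So H(W|Y) ≤ ln c + 24c/t, which settles the case s = ∞.

Let s be finite and k/t → v ∈ (0,∞). By dominated convergence,

$$\limsup e_k\le E_1(v):=1.62\sum_{j\ge1}e^{-j^2/(8v)}.$$

Jensen's inequality also gives e_k ≤ H(P_k) + ln Σ_{k′}Σ_X P_k(X)P_{k′}(X). Here H(P_k) = ½ ln(2πetk) + o(1). The asymptotics of the Bessel function I₀ give, uniformly in k′,

$$\sum_XP_k(X)P_{k'}(X)\sim\big(4\pi t\sqrt{kk'}\big)^{-1/2}e^{-t(\sqrt k-\sqrt{k'})^2}.$$

By dominated convergence and Poisson summation,

$$\limsup e_k\le E_2(v):=\tfrac12\ln\frac e2+\ln\sum_{j\in\mathbb Z}e^{-j^2/(4v)}=\tfrac12\ln(2\pi ev)+\ln\sum_{j\in\mathbb Z}e^{-4\pi^2j^2v}.$$

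We check that min(E₁,E₂) ≤ 10v/3.

- For v ≤ 1/18, the ratio E₁(v)/v is increasing, and it is below 3.1 at v = 1/18.
- For 1/18 ≤ v ≤ 0.115, we have E₂(v) ≤ 0.1535 + 2Σ_{j≥1}e^{−j²/(4v)}, a convex function there. Its endpoint values are below 0.176 and 0.382, while those of 10v/3 exceed 0.185 and 0.383.
- For v ≥ 0.115, we have ½ ln(2πev) ≤ πv and 2Σ_{j≥1}e^{−4π²j²v} ≤ 0.0214 ≤ (10/3−π)v.

Thus e_k ≤ (10/3+o(1))k/t, uniformly for k/√c ∈ [ε,1/ε]. For the other sizes, use e_k ≤ 24k/t and E m_k ≤ Cμ_k. Their contribution to (13) is an arbitrarily small multiple of c/t when ε is small. Since Σkm_k = c, we obtain H(W|Y) ≤ (10/(3s)+o(1))√c, which is the lower bound.

Finally, take λ = ∞ and c = ⌊(n/5.2)^{2/3}⌋. Then

$$\liminf\frac{R^-_\Psi(n)}{n^{1/3}}\ge\frac{\pi\sqrt{2/3}-10/15.6}{5.2^{1/3}}>1.11>1.6\ln2 .\qquad∎$$

### 3.7. Proof of Theorem 3

*Recovery.* As in [7], rounding succeeds if every count is at distance less than t/2 from its mean. By Bernstein's inequality and Lemma 1, it fails with probability at most

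$$C\sum_{k\le\lambda\sqrt c}\mu_k\,e^{-t/(8k+2)}.$$

For finite λ, this is at most C√c ln c · c^{−(1+ε)/2+o(1)}, which tends to 0.

For λ = ∞, the sizes above √c ln c contribute O(c^{1/2−β}) = o(1). For the others, use μ_k ≤ (1+√c/(βk))e^{−βk/√c} and

$$\frac{\beta k}{\sqrt c}+\frac t{8k+2}\ge\sqrt{\frac{\beta t}{2\sqrt c}}-o(1)\ge\frac{\sqrt{1+\varepsilon}}2\ln c-o(1).$$

Their contribution is O(√c ln c · c^{−√(1+ε)/2}), which also tends to 0.

*Impossibility.* A longer pattern determines a shorter one. So it suffices to treat the Poisson model with t = (1−ε/2)n_\*/c. Define a window of sizes and an exponent κ as follows:

- if λ < ∞, take k/√c ∈ [(1−ε/4)λ, λ] and κ = 1/2;
- if λ = ∞, take k/√c ∈ [ln c/(4β), ln c/(4β)+1] and κ = 1/4.

In both cases, t/(8k) ≤ κ′ ln c throughout the window, for some κ′ < κ.

Split the window into disjoint pairs {k,k+1}. Call a pair *low* if (m_k,m_{k+1}) = (1,0), and *high* if (m_k,m_{k+1}) = (0,1). Under π, Chernoff's bound gives at least ηc^κ pairs of each kind, except with probability e^{−ηc^κ}. By Lemma 1, this holds under the uniform law with probability tending to 1.

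Tell the estimator which pairs contain exactly one summand, and the count of that summand in each such pair. Tell it also all the other summands, with their counts. This information determines Y. Before the counts are taken into account, the states of these pairs are uniform among the configurations with the prescribed number of high pairs. So maximum likelihood is an optimal estimator.

For a pair with count X, the log-likelihood ratio of high to low is X ln(1+1/k) − t. It changes sign at X = t(k+½+O(1/k)). By Stirling's formula, it has the wrong sign with probability

$$\exp\big(-(1+o(1))\,t/(8k)\big)\ge c^{-\kappa'-o(1)},$$

in either state, and independently over the pairs.

Since κ′ < κ, with probability tending to 1 some low pair and some high pair both have the wrong sign. Exchanging their states preserves the total c and strictly increases the likelihood. The optimal estimator then differs from W. ∎

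## References

1. Rissanen, J. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* **1984**, 30, 629–636.
2. Clarke, B.S.; Barron, A.R. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **1990**, 36, 453–471.
3. Åberg, J.; Shtarkov, Y.M.; Smeets, B.J.M. Multialphabet coding with separate alphabet description. In *Compression and Complexity of Sequences*, 1997.
4. Orlitsky, A.; Santhanam, N.P.; Zhang, J. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inform. Theory* **2004**, 50, 1469–1481.
5. Szekeres, G. Some asymptotic formulae in the theory of partitions (II). *Quart. J. Math.* **1953**, 4, 96–111.
6. Canfield, E.R. From recursions to asymptotics: on Szekeres' formula for the number of partitions. *Electron. J. Combin.* **1997**, 4(2), R6.
7. Garivier, A. A lower-bound for the maximin redundancy in pattern coding. *Entropy* **2009**, 11, 634–642.
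8. Shamir, G.I. Universal lossless compression with unknown alphabets—the average case. *IEEE Trans. Inform. Theory* **2006**, 52, 4915–4944.
9. Acharya, J.; Das, H.; Orlitsky, A. Tight bounds on profile redundancy and distinguishability. In *Advances in Neural Information Processing Systems 25*, 2012; pp. 3257–3265.
10. Acharya, J.; Das, H.; Jafarpour, A.; Orlitsky, A.; Suresh, A.T. Tight bounds for universal compression of large alphabets. In *Proc. IEEE ISIT*, 2013.
11. Tang, J. Minimax regret on patterns using Kullback-Leibler divergence covering. In *Proc. COLT*, PMLR 178, 2022.
12. Fristedt, B. The structure of random partitions of large integers. *Trans. Amer. Math. Soc.* **1993**, 337, 703–735.
13. Merhav, N.; Feder, M. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inform. Theory* **1995**, 41, 714–722.
14. Bai, Z.; Hsing, T. The broken sample problem. *Probab. Theory Related Fields* **2005**, 131, 528–552.
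15. Jiao, S.; Wu, Y.; Xu, J. The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
16. Kac, M. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* **1954**, 21, 501–509.
17. Rose, C.; Mian, I.S. Inscribed matter communication: Part I. arXiv:1606.05023.
18. *The geometry of correspondence entropy in Poisson displacement channels.* arXiv:2612.16082.
19. Posner, E.C. Random coding strategies for minimum entropy. *IEEE Trans. Inform. Theory* **1975**, 21, 388–391.
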